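# Row-Stochastic Weights in Distributed Feasibility with Coupling Constraints: An Exact Convergence Condition for Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the projection and consensus algorithm of Xiao, Liu and Hu, in which each agent stores only the variables in its own constraint. Their most general convergence theorems require doubly stochastic weights, two-way links and bounded intercommunication intervals. We allow time-varying row-stochastic weights on directed graphs, subject to positivity and connectivity conditions, and measure their imbalance at each round. For three or more agents with connected couplings, the algorithm solves every feasible polyhedral problem, under every schedule in which each agent projects infinitely often, if and only if the imbalance tends to zero. The error then decays exponentially in the number of completed sweeps, whatever their lengths. Otherwise some system of linear equations produces unbounded iterates. For arbitrary feasible closed convex constraints, a square-summable imbalance is sufficient, while an imbalance of order $t^{-p}$ with $p<1/2$ is not.**

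***Index Terms*—Convex feasibility, coupling constraints, row-stochastic weights, directed graphs, exponential convergence**

## I. Introduction

A convex feasibility problem asks for a point satisfying finitely many closed convex constraints. When the constraints belong to different agents, a standard method lets each agent project onto its own set and then average with its neighbors [2]. If every agent stores the whole decision vector, the averaging weights need only be row-stochastic, under suitable connectivity assumptions [3]–[5].

Storing the whole vector is wasteful when the constraints are sparse. Xiao, Liu and Hu [1] therefore let each agent keep only the variables it needs, and average each variable with its own matrix. Their Theorems 5 and 6 prove convergence for doubly stochastic matrices, bidirectional links and bounded intercommunication intervals. They obtain an exponential rate only for the synchronous algorithm with equal weights and an interior solution. Their Example 5 shows that row-stochastic weights can now cause divergence. They leave open the treatment of directed communication, non-doubly-stochastic weights and convergence rates.

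Some sufficient conditions are known. For sparse linear systems, component averaging [6] and diagonally relaxed orthogonal projections [7] use componentwise weights of special forms. Bianchi and Grammatico [8] combine partial copies with a push-sum subgradient method, and prove asymptotic convergence with diminishing steps on uniformly strongly connected directed graphs. For exact relaxed projections applied in arbitrary order, trajectories have finite length when the sets are subspaces [9] or polyhedral cones [10] in a Euclidean space. To our knowledge, no necessary and sufficient condition on time-varying weights has been given for the algorithm of [1].

In this paper we give such a condition. A correction made by an agent survives the later averaging only in part, and the surviving fraction differs from one variable to another. The *imbalance* $\epsilon_t$ measures these differences after a fixed rescaling of the variables. Under the positivity and connectivity conditions of Assumption 2, we prove the following.

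1. If $\sum_t\epsilon_t^2<\infty$, the algorithm solves every feasible convex problem (Theorem 1). The convergence theorems of [1] fall under the case $\epsilon_t\equiv0$.
2. If $\epsilon_t\to0$, it converges exponentially per sweep on a class of regular problems that contains all feasible polyhedral ones (Theorem 2).
3. For at least three agents with connected couplings, $\epsilon_t\to0$ is also necessary, even for boundedness on all linear equations under all schedules (Theorem 3).
4. The exponent 2 in Theorem 1 cannot be increased (Theorem 4).

Section II formulates the problem and Section III gives examples. Section IV states the algorithm and the results. Sections V and VI contain the proofs, and Section VII lists what remains open.

*Notation:* $\mathcal I_m=\{1,\dots,m\}$, $\|\cdot\|$ is the Euclidean norm, and $d_{\mathcal A}$ is the Euclidean distance to $\mathcal A$. The all-ones vector is $\mathbf 1$ and the $s$-th unit vector is $e_s$. A sequence of directed graphs is *repeatedly jointly strongly connected* if, for some $T$, the union of any $T$ consecutive graphs is strongly connected.

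## II. Problem Formulation

Agent $k\in\mathcal I_m$ owns a variable $x_k\in\mathbb R^{n_k}$ and a private constraint

$$(x_i)_{i\in\mathcal S_k}\in\mathcal F_k,\qquad k\in\mathcal S_k\subseteq\mathcal I_m. \tag{1}$$

The set $\mathcal F_k$ may leave some coordinates free. The *dependency graph*, regarded here as undirected, joins $k$ to the other members of $\mathcal S_k$. Put $n=\sum_in_i$.

Agent $k$ holds a copy $x_{ik}$ of $x_i$ for each $i\in\mathcal S_k$. The holders of $x_i$ form the set $\mathcal H_i=\{k:i\in\mathcal S_k\}$. With $\mathbf x_k=(x_{ik})_{i\in\mathcal S_k}$ and $\mathbf x=(\mathbf x_k)_{k\in\mathcal I_m}$, the task is to find a point of

$$\mathcal A=\{\mathbf x:\ \mathbf x_k\in\mathcal F_k\ \text{for all }k,\quad x_{ik}=x_{il}\ \text{for all }i\text{ and }k,l\in\mathcal H_i\}. \tag{2}$$

The following assumption is in force throughout.

*Assumption 1 (Convexity and Feasibility):* Each $\mathcal F_k$ is closed and convex, and $\mathcal A\ne\emptyset$.

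*Definition 1:* The problem is *regular* if

$$\mathcal F_k=\{\mathbf x_k\in\mathcal P_k:\ L_k\mathbf x_k\in\mathcal B_k\}, \tag{3}$$

where $\mathcal P_k$ is a polyhedron, $L_k$ is a matrix, $\mathcal B_k$ is compact and convex, and some $\mathbf x^{\rm o}\in\mathcal A$ has $L_k\mathbf x_k^{\rm o}$ in the interior of $\mathcal B_k$ for all $k$.

## III. Application Examples

### A. Linear Equations and Inequalities

Every feasible system of linear equations and inequalities is regular: take $L_k=0$ and $\mathcal B_k=[-1,1]$. No interior solution is needed.

### B. Network Localization

In the planar localization problem of [1], an orientation measurement confines $x_j-x_i$ to a closed ray or convex sector, which is a polyhedral constraint. Distance measurements impose bounds $\|x_j-x_i\|\le r_{ij}$. These have the form $L_k\mathbf x_k\in\mathcal B_k$ with $\mathcal B_k$ a product of discs. The problem is therefore regular whenever some solution meets the distance bounds strictly, even if the orientations are exact.

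## IV. Proposed Algorithm

### A. Algorithm and Weights

Fix relaxation parameters $\alpha_k\in(0,2)$. A *schedule* is a sequence of sets $\mathcal I_P^t\subseteq\mathcal I_m$ in which every agent appears infinitely often. Given gains $\gamma_{ik}^t>0$, let $P_k^t$ be the projection onto $\mathcal F_k$ in the norm $(\sum_{i\in\mathcal S_k}\gamma_{ik}^t\|x_{ik}\|^2)^{1/2}$.

**Algorithm 1.** Starting from any $\mathbf x^0$, perform two steps at each round $t=0,1,\dots$

(i) (Relaxed projection) Agents outside $\mathcal I_P^t$ set $\mathbf z_k^t=\mathbf x_k^t$, and each $k\in\mathcal I_P^t$ computes

$$\mathbf z_k^t=(1-\alpha_k)\mathbf x_k^t+\alpha_kP_k^t(\mathbf x_k^t). \tag{4}$$

(ii) (Consensus) For each $i$ and $k\in\mathcal H_i$,

$$x_{ik}^{t+1}=\sum_{l\in\mathcal H_i}[W_i^t]_{kl}\,z_{il}^t. \tag{5}$$

All the algorithms of [1] have this form, with $\gamma_{ik}^t\equiv1$ and doubly stochastic $W_i^t$.

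*Assumption 2 (Weights):* There is $\eta>0$ such that, for all $i$, $t$ and $k\in\mathcal H_i$:

(a) $W_i^t$ is row-stochastic, and its diagonal entries and all its nonzero entries are at least $\eta$;

(b) the pairs $\{k,l\}$ with $[W_i^t]_{kl}>0$ for infinitely many $t$ form a connected graph on $\mathcal H_i$;

(c) there are stochastic vectors $\pi_i^t=(\pi_{ik}^t)_{k\in\mathcal H_i}$ with entries at least $\eta$ such that

$$(\pi_i^t)^\top=(\pi_i^{t+1})^\top W_i^t; \tag{6}$$

(d) $\eta\le\gamma_{ik}^t\le1/\eta$.

A solution of (6) is called an absolute probability sequence, and (c) defines the class $\mathcal P^*$ of Touri and Nedić [11]. Part (c) follows from (a) and (b) if the links are bidirectional or the graphs are repeatedly jointly strongly connected (see the Appendix). Thus Assumption 2 covers the hypotheses of [1] with double stochasticity deleted. Section V-A shows that $\pi_i^t$ is unique.

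*Definition 2:* For $c\in(0,\infty)^m$, the *imbalance* at round $t$ is

$$\epsilon_t(c)=\max_{k\in\mathcal I_m}\ \max_{i,j\in\mathcal S_k}\left|\frac{c_i\pi_{ik}^t}{\gamma_{ik}^t}-\frac{c_j\pi_{jk}^t}{\gamma_{jk}^t}\right|. \tag{7}$$

The weights are *asymptotically balanced* if $\epsilon_t(c)\to0$ for some $c$.

### B. Convergence Results

*Theorem 1:* Suppose Assumption 2 holds and $\sum_t\epsilon_t(c)^2<\infty$ for some $c$. For every schedule and initial guess, $\mathbf x^t$ converges to a point of $\mathcal A$. Moreover,

$$\|\mathbf x^t-\mathbf y\|\le M\|\mathbf x^0-\mathbf y\|\qquad\text{for all }t\text{ and }\mathbf y\in\mathcal A, \tag{8}$$

where $M$ is independent of the sets, the dimensions, the schedule and $\mathbf x^0$.

A *sweep* is an interval of rounds in which every agent projects and, for each $i$, the links used in (5) connect $\mathcal H_i$ when directions are ignored. Let $\nu(t)$ be the largest number of disjoint sweeps among rounds $0,\dots,t-1$. Then $\nu(t)\to\infty$.

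*Theorem 2:* Suppose Assumption 2 holds, the weights are asymptotically balanced, and the problem is regular. There are $C>0$ and $q\in(0,1)$ such that, for every schedule and initial guess, $\mathbf x^t$ converges to some $\mathbf x^*\in\mathcal A$ and

$$\|\mathbf x^t-\mathbf x^*\|\le\sum_{\tau\ge t}\|\mathbf x^{\tau+1}-\mathbf x^\tau\|\le Cq^{\nu(t)}d_{\mathcal A}(\mathbf x^0). \tag{9}$$

The next theorem is the main result. In it the sets $\mathcal S_k$, the weights, the gains and the $\alpha_k$ are fixed, while the dimensions and the sets $\mathcal F_k$ vary.

*Theorem 3:* Suppose $m\ge3$, the dependency graph is connected, and Assumption 2 holds. The following are equivalent.

(i) The weights are asymptotically balanced.

(ii) For every regular problem, schedule and initial guess, $\mathbf x^t$ converges to a point of $\mathcal A$.

(iii) Whenever all $n_i=4$ and all $\mathcal F_k$ are linear subspaces, $\{\mathbf x^t\}$ is bounded for every schedule and initial guess.

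Without regularity, the speed at which the imbalance vanishes matters.

*Theorem 4:* Let $\delta_t\in[0,1/2]$ be nonincreasing. Let two agents hold both variables and project at every round, with $\alpha_k=\gamma_{ik}^t=1$. In (5), replace both copies of $x_i$ by the average that gives weight $(1+\delta_t)/2$ to agent $i$. Then Assumption 2 holds, $\epsilon_t(\mathbf 1)=\delta_t$, and:

(a) if $\sum_t\delta_t^2=\infty$, no constant $M$ makes (8) true for all problems and initial guesses;

(b) if $\sup_t\sqrt t\,\delta_t=\infty$, there are a feasible convex problem with $n=3$ and an initial guess for which $\{\mathbf x^t\}$ is unbounded.

### C. Choices of Weights

*1) Doubly stochastic weights.* With unit gains, $\pi_{ik}^t=1/|\mathcal H_i|$, so $c_i=|\mathcal H_i|$ gives $\epsilon_t=0$. Theorem 1 then yields Theorems 1 and 3–6 of [1] without a bound on the intercommunication intervals.

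Theorem 2 of [1] also extends. Suppose the hypotheses of Theorem 1 hold and some solution is interior to every $\mathcal F_k$. By (8), intersecting each $\mathcal F_k$ with a large ball changes no iterate, and it makes the problem regular. Hence (9) holds, with constants that now depend on $\mathbf x^0$.

*2) Weighted averaging by the owner.* Rule (14) of [1] is $W_i^t=\mathbf 1(w_i^t)^\top$, for which $\pi_i^t=w_i^t$. With unit gains, constant positive weights are balanced exactly when

$$w_{ik}=b_k\Big/\sum_{l\in\mathcal H_i}b_l\qquad\text{for some }b_1,\dots,b_m>0.$$

For these weights every feasible problem is solved. For all other constant positive weights, some linear system diverges even if all agents project at every round (Remark 1). If the owner instead announces its weights in advance, the gains $\gamma_{ik}^t=w_{ik}^t$ give $\epsilon_t=0$ for any time-varying weights bounded away from zero.

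*3) Time-varying directed graphs.* Let $A_i^t$ be column-stochastic, with diagonal and nonzero entries bounded below and with repeatedly jointly strongly connected graphs. As in push-sum [12], let $\omega_i^0=\mathbf 1$ and $\omega_i^{t+1}=A_i^t\omega_i^t$. Set

$$[W_i^t]_{kl}=[A_i^t]_{kl}\,\omega_{il}^t/\omega_{ik}^{t+1},\qquad\gamma_{ik}^t=\omega_{ik}^t.$$

The $\omega_{ik}^t$ lie between positive constants (see the Appendix). Hence Assumption 2 holds with $\pi_i^t=\omega_i^t/|\mathcal H_i|$, and $\epsilon_t=0$ for $c_i=|\mathcal H_i|$. Theorems 1 and 2 apply at the cost of one extra scalar per copy.

*4) Fixed directed graphs.* Let $W_i$ be constant, row-stochastic and irreducible, with positive diagonal. Following Mai and Abed [13], agent $k$ can compute the $k$-th diagonal entry of the $t$-th power of $W_i$ by local averaging. With this entry as $\gamma_{ik}^t$, the imbalance $\epsilon_t(\mathbf 1)$ decays geometrically, and Theorems 1 and 2 apply.

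## V. Convergence Proof

We first estimate the effect of one round. Fix $c$ and write $\epsilon_t=\epsilon_t(c)$.

The *elementary constraints* are the sets $\{\mathbf x:\mathbf x_k\in\mathcal F_k\}$ and $\{\mathbf x:x_{ik}=x_{il}\}$, indexed by $k$ and by $(i,k,l)$ with $k\ne l$. They are *active* at round $t$ if $k\in\mathcal I_P^t$ and if $[W_i^t]_{kl}>0$, respectively. Let $J_t$ be the family of active constraints.

For a family $J$, let $\mathcal C_J\supseteq\mathcal A$ be its intersection, with $\mathcal C_\emptyset$ the whole space. The constraints active during a sweep have intersection $\mathcal A$, and so do those that are active infinitely often. Define $\mathbf e^t=\mathbf z^t-\mathbf x^t$ and

$$r_t^2=\|\mathbf e^t\|^2+\sum_{i,k,l:\,[W_i^t]_{kl}>0}\|z_{ik}^t-z_{il}^t\|^2,\qquad\|\mathbf x\|_t^2=\sum_i\sum_{k\in\mathcal H_i}c_i\pi_{ik}^t\|x_{ik}\|^2.$$

The norms $\|\cdot\|_t$ are uniformly equivalent to $\|\cdot\|$. Below, $C$ denotes a constant that may change from line to line and never depends on the round, the schedule or the initial guess.

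*Lemma 1:* There are $C>0$ and $\beta\in(0,1)$, depending only on $m$, $\eta$, $c$ and the $\alpha_k$, such that for all $K\in J_t$ and $\mathbf y\in\mathcal C_{J_t}$,

$$\|\mathbf x^{t+1}-\mathbf x^t\|\le Cr_t,\qquad d_K(\mathbf x^t)\le Cr_t,\qquad r_t\le C\|\mathbf x^t-\mathbf y\|, \tag{10}$$

$$\|\mathbf x^{t+1}-\mathbf y\|_{t+1}^2\le\|\mathbf x^t-\mathbf y\|_t^2-2\beta r_t^2+C\epsilon_t\|\mathbf e^t\|\,\|\mathbf x^t-\mathbf y\|_t. \tag{11}$$

*Proof:* For a projecting agent $k$, write $|\cdot|$ for the norm defining $P_k^t$. The first inequality in (10) follows from $x_{ik}^{t+1}-z_{ik}^t=\sum_l[W_i^t]_{kl}(z_{il}^t-z_{ik}^t)$. The second follows from $d_{\mathcal F_k}(\mathbf x_k^t)\le\|\mathbf e_k^t\|/\alpha_k$ and $\|x_{ik}^t-x_{il}^t\|\le\|z_{ik}^t-z_{il}^t\|+2\|\mathbf e^t\|$. The third holds because $|\mathbf e_k^t|\le\alpha_k|\mathbf x_k^t-\mathbf y_k|$ and $y_{ik}=y_{il}$ on active links.

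For (11), consider first a projecting agent $k$. The standard inequality for relaxed projections is

$$|\mathbf z_k^t-\mathbf y_k|^2\le|\mathbf x_k^t-\mathbf y_k|^2-\tfrac{2-\alpha_k}{\alpha_k}|\mathbf e_k^t|^2.$$

Let $b_k=\min_{i\in\mathcal S_k}c_i\pi_{ik}^t/\gamma_{ik}^t\ge\eta^2\min_ic_i$. Then $c_i\pi_{ik}^t=\gamma_{ik}^t(b_k+\theta_{ik})$ with $0\le\theta_{ik}\le\epsilon_t$. By the Cauchy–Schwarz inequality, the projection changes agent $k$'s part of $\|\cdot-\mathbf y\|_t^2$ by at most

$$-b_k\tfrac{2-\alpha_k}{\alpha_k}|\mathbf e_k^t|^2+\epsilon_t|\mathbf e_k^t|\big(|\mathbf z_k^t-\mathbf y_k|+|\mathbf x_k^t-\mathbf y_k|\big).$$

The bracket is at most $2|\mathbf x_k^t-\mathbf y_k|$.

Next fix $i$, and write $W=W_i^t$ and $u_l=z_{il}^t-y_{il}$. Since $y_{ik}=y_{il}$ on active links, $x_{ik}^{t+1}-y_{ik}=\sum_lW_{kl}u_l$. Expanding the squares and using (6), as in [3], [11], gives

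$$\sum_k\pi_{ik}^{t+1}\Big\|\sum_lW_{kl}u_l\Big\|^2=\sum_l\pi_{il}^t\|u_l\|^2-\frac12\sum_{k,l,l'}\pi_{ik}^{t+1}W_{kl}W_{kl'}\|u_l-u_{l'}\|^2.$$

The terms with $l'=k$ give a decrease of at least $\frac12\eta^3\sum_{W_{kl}>0}\|z_{ik}^t-z_{il}^t\|^2$. Summing over agents and variables proves (11). ■

### A. Convergence for General Convex Sets

The proof combines two known devices. Square-summable relative errors are absorbed into the descent term, as Han and He did for the proximal point method [14]. The iterates are then trapped near an accumulation point, as in [15] and [1].

*Proof of Theorem 1:* Since $\|\mathbf e^t\|\le r_t$, Young's inequality turns (11) into

$$\|\mathbf x^{t+1}-\mathbf y\|_{t+1}^2\le(1+C\epsilon_t^2)\|\mathbf x^t-\mathbf y\|_t^2-\beta r_t^2. \tag{12}$$

The product $\prod_t(1+C\epsilon_t^2)$ is finite. Hence there is $M\ge1$ such that

$$\|\mathbf x^t-\mathbf y\|\le M\|\mathbf x^s-\mathbf y\| \tag{13}$$

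whenever $\mathbf y$ satisfies all constraints active in rounds $s,\dots,t-1$. This gives (8). Summing (12) for a fixed $\mathbf y\in\mathcal A$ then shows that $r_t\to0$.

Let $\mathbf x^*$ be an accumulation point. Choose $\rho>0$ such that $d_K(\mathbf x^*)\ge2\rho$ for every elementary constraint $K$ that $\mathbf x^*$ violates. By (10), for large $t$ every active constraint is at distance less than $\rho$ from $\mathbf x^t$. For such $t$, the bound $\|\mathbf x^t-\mathbf x^*\|\le\rho$ implies $\mathbf x^*\in\mathcal C_{J_t}$.

Take a large $s$ with $M\|\mathbf x^s-\mathbf x^*\|\le\rho$. By induction on $t$, (13) holds with $\mathbf y=\mathbf x^*$ for all $t\ge s$. Since $\|\mathbf x^s-\mathbf x^*\|$ can be made arbitrarily small, $\mathbf x^t\to\mathbf x^*$. By (10), $\mathbf x^*$ satisfies every constraint that is active infinitely often, so $\mathbf x^*\in\mathcal A$. ■

We record a consequence for later use. By (6), the averages $\bar x_i^t=\sum_k\pi_{ik}^tx_{ik}^t$ satisfy

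$$\bar x_i^{t+1}=\bar x_i^t+\sum_{k\in\mathcal H_i}\pi_{ik}^t(z_{ik}^t-x_{ik}^t). \tag{14}$$

Suppose $\mathbf e^t=0$ for all $t\ge s$. The last term of (11) then vanishes, whatever the imbalance. The preceding proof, applied with each $\mathcal F_k$ equal to the whole space, shows that the copies converge to consensus. By (14),

$$x_{ik}^t\to\bar x_i^s\qquad\text{for all }k\in\mathcal H_i. \tag{15}$$

In particular, the matrices determine $\pi_i^s$.

### B. Exponential Convergence for Regular Problems

We use Hoffman's theorem [16]: for each matrix $A$ there is a constant $h$ such that the distance from $x$ to $\{y:Ay\le b\}$ is at most $h\|(Ax-b)_+\|$, for every $x$ and every $b$ making this set nonempty. In this subsection constants may depend on the problem.

*Lemma 2:* For a regular problem, $d_{\mathcal C_J}(\mathbf x)\le C\max_{K\in J}d_K(\mathbf x)$ for all $\mathbf x$ and all nonempty families $J$.

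*Proof:* There are finitely many families, so fix one, and translate so that $\mathbf x^{\rm o}=0$. Then $\mathcal C_J=\{\mathbf y\in\mathcal P:L\mathbf y\in\mathcal B\}$. Here $\mathcal P\ni0$ collects the linear constraints in $J$, and $\mathcal B$ is compact and convex with $0$ in its interior.

Let $\rho=\max_{K\in J}d_K(\mathbf x)$. The point $\mathbf x$ violates the inequalities of $\mathcal P$ by at most $C\rho$, and $d_{\mathcal B}(L\mathbf x)\le C\rho$. Hoffman's theorem gives $\mathbf p\in\mathcal P$ with $\|\mathbf p-\mathbf x\|\le C\rho$. Since $\mathcal B$ contains a ball about $0$, we have $L\mathbf p\in(1+\theta)\mathcal B$ for some $0\le\theta\le C\rho$.

Hence $\mathbf p'=\mathbf p/(1+\theta)$ lies in $\mathcal C_J$, and $\|L\mathbf p-L\mathbf p'\|=\theta\|L\mathbf p'\|\le C\rho$. The polyhedron $\{\mathbf y\in\mathcal P:L\mathbf y=L\mathbf p'\}$ is nonempty and contained in $\mathcal C_J$. By Hoffman's theorem it has a point within $C\rho$ of $\mathbf p$. ■

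A sweep may contain arbitrarily many rounds, each contributing an error in (11). We control their sum by induction on the number of active constraints, a scheme used for exact projections by Güntürk and Thao [9]. Let $D_J(\tau)$ be the distance from $\mathbf x^\tau$ to $\mathcal C_J$ in the norm $\|\cdot\|_\tau$.

*Lemma 3:* For a regular problem there are $\bar\epsilon>0$, $\Lambda\ge1$ and $q\in(0,1)$, independent of the schedule and the initial guess, with the following property. If $\epsilon_\tau\le\bar\epsilon$ for $s\le\tau<t$ and $J=\bigcup_{s\le\tau<t}J_\tau$, then

$$\text{(a)}\ \sum_{s\le\tau<t}r_\tau\le\Lambda D_J(s),\qquad\text{(b)}\ D_J(s)\le\Lambda\max_{s\le\tau<t}r_\tau,\qquad\text{(c)}\ D_J(t)\le qD_J(s).$$

*Proof:* We first show that (a) and (b) imply (c), once $\bar\epsilon$ is small in terms of $\Lambda$. Let $\mathbf y\in\mathcal C_J$ attain $D=D_J(s)$. By (a) and (10), $\|\mathbf x^\tau-\mathbf y\|_\tau\le C\Lambda D$ throughout the interval. Summing (11) gives

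$$D_J(t)^2\le\big(1-2\beta\Lambda^{-2}+C\bar\epsilon\Lambda^2\big)D^2.$$

If $C\bar\epsilon\Lambda^4\le\beta$, this is (c) with $q^2=1-\beta\Lambda^{-2}$.

We prove (a) and (b) by induction on $|J|$. If $J=\emptyset$, all the quantities vanish, an empty maximum being zero. Suppose they hold, with constants $\bar\epsilon$ and $\Lambda$, for all families smaller than $J$.

Split $[s,t)$ from the left into *blocks*, each a shortest interval in which every member of $J$ is active at least once. There is at least one block. The remainder, which may be empty, misses some member of $J$.

Consider a block $[a,b]$, and put $\Sigma=\sum_{\tau=a}^br_\tau$. The family $J'$ active in $[a,b)$ is a proper subfamily of $J$. By the induction hypothesis,

$$\sum_{a\le\tau<b}r_\tau\le\Lambda D_{J'}(a)\le\Lambda^2\max_{a\le\tau\le b}r_\tau. \tag{16}$$

Thus $\Sigma\le(\Lambda^2+1)\max_{a\le\tau\le b}r_\tau$. Each $K\in J$ is active somewhere in the block, so (10) gives $d_K(\mathbf x^a)\le C\Sigma$. Lemma 2 gives $D_J(a)\le C\Sigma$, which is (b) for the block.

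Also $D_{J'}(a)\le D_J(a)$. By the first inequality of (16) and by (10), $r_b\le Cd_{\mathcal C_J}(\mathbf x^b)\le C\Lambda D_J(a)$. Hence $\Sigma\le C\Lambda D_J(a)$, which is (a) for the block.

All blocks therefore satisfy (a) and (b) with a common constant $\Lambda'$. After reducing $\bar\epsilon$, each block contracts $D_J$ by a common factor $q'<1$. By the induction hypothesis, the remainder contributes at most $\Lambda D_J(s)$ to $\sum r_\tau$. This proves (a) on $[s,t)$ with the constant $\Lambda'/(1-q')+\Lambda$, and the first block gives (b). The induction ends after finitely many stages. ■

*Proof of Theorem 2:* Choose $t_0$ such that $\epsilon_t\le\bar\epsilon$ for $t\ge t_0$. Since $\mathcal A\subseteq\mathcal C_J$, Lemma 3(a) gives

$$\sum_{\tau\ge t}r_\tau\le Cd_{\mathcal A}(\mathbf x^t),\qquad t\ge t_0. \tag{17}$$

By (10), the iterates converge and their limit lies in $\mathcal A$. Again by (10), $r_t\le Cd_{\mathcal A}(\mathbf x^t)$ and one round multiplies $d_{\mathcal A}$ by at most a constant. Hence $d_{\mathcal A}(\mathbf x^{t_0})$ and $\sum_{\tau\ge0}r_\tau$ are at most $Cd_{\mathcal A}(\mathbf x^0)$. This gives (9) when $\nu(t)\le t_0$.

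If $\nu(t)>t_0$, the interval $[t_0,t)$ can be partitioned into $\nu(t)-t_0$ sweeps. Lemma 3(c) gives $d_{\mathcal A}(\mathbf x^t)\le Cq^{\nu(t)-t_0}d_{\mathcal A}(\mathbf x^0)$, and (9) follows from (17) and (10). ■

### C. Necessity of Asymptotic Balance

In this subsection each $\mathcal F_k$ is a subspace, described by homogeneous equations.

Let $(\pi_i,\gamma_i)_{i\in\mathcal S_k}$ be an accumulation point of $(\pi_{ik}^t,\gamma_{ik}^t)_{i\in\mathcal S_k}$ as $t\to\infty$. We call $g=(\gamma_i/\pi_i)_{i\in\mathcal S_k}$ a *limit metric* of agent $k$. Let $\Pi=\mathrm{diag}(\pi_iI_{n_i})$ and $\Gamma=\mathrm{diag}(\gamma_iI_{n_i})$, and let $P$ be the $\Gamma$-orthogonal projection onto $\mathcal F_k$.

The corresponding *limit step* is the linear map on $\mathbb R^n$ that acts as

$$I-\alpha_k\Pi(I-P)$$

on $(x_i)_{i\in\mathcal S_k}$ and fixes the other variables. Let $\mathcal Q$ be the closure of the set of finite products of limit steps.

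*Lemma 4:* If some matrix in $\mathcal Q$ has spectral radius greater than one, then there are a problem with subspace constraints and the same dimensions, a schedule and an initial guess for which $\{\mathbf x^t\}$ is unbounded.

*Proof:* By continuity of the spectral radius, some finite product $Q$ of limit steps has an eigenvalue $\lambda$ with $|\lambda|>1$. Let $w$ be a unit, possibly complex, vector with $w^*Q=\lambda w^*$. Remove the constraints of agents that contribute no factor to $Q$. These agents may project at every round, with no effect.

A factor $Q'$ belonging to agent $k$ can be imitated as follows. Suspend the projections of all constrained agents. Then $\bar x^t$ keeps a constant value $v$, and the copies tend to it by (15). Let agent $k$ project once, at a late round of the subsequence defining $Q'$. By (14), the new average is as close as we wish to $Q'v$.

Imitating the factors of $Q$ cyclically defines a schedule. It produces averages $v_0,v_1,\dots$ with $\|v_{j+1}-Qv_j\|\le1$, so that

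$$|w^*v_{j+1}|\ge|\lambda|\,|w^*v_j|-1.$$

If the initial guess satisfies $|w^*v_0|>1/(|\lambda|-1)$, then $|w^*v_j|\to\infty$. ■

The next lemma is a finite-dimensional form of the von Neumann–Halperin argument.

*Lemma 5:* Consider a group of agents, and suppose the equations of agent $k$ involve only the scalar coordinates in a set $U_k$. Let $G$ be a positive diagonal matrix whose restriction to each $U_k$ is proportional to a limit metric of agent $k$. Then the $G$-orthogonal projection onto the common solution space of the group belongs to $\mathcal Q$.

*Proof:* The corresponding limit step $Q_k$ involves only the coordinates in $U_k$. On them $G=\theta\Gamma\Pi^{-1}$ for some $\theta>0$, so $G(I-Q_k)=\theta\alpha_k\Gamma(I-P)$. This matrix is symmetric and lies between $0$ and $\theta\alpha_k\Gamma\preceq\alpha_kG$.

Thus $Q_k$ is $G$-self-adjoint with spectrum in $(-1,1]$. It fixes exactly the solutions of agent $k$'s equations and strictly shortens every other vector. The product of the $Q_k$ fixes the common solution space. It preserves the $G$-orthogonal complement and strictly shortens every nonzero vector there. Its powers therefore converge to the stated projection. ■

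*Lemma 6:* Let $p\ge2$ and $h_1,\dots,h_p>0$, with $H=\prod_sh_s\ne1$. Put $a=H^{-1/(2p)}$. In $\mathbb R^p$, with indices modulo $p$, let $v_s=e_s-ae_{s+1}$, and let $u_s$ be a positive multiple of $e_s-ah_se_{s+1}$. Then each of

$$(I-u_pv_p^\top)\cdots(I-u_1v_1^\top)\qquad\text{and}\qquad I-\sum_su_sv_s^\top$$

has a real eigenvalue greater than one.

*Proof:* Let $U$ and $V$ have columns $u_s$ and $v_s$. Then $\det V=1-H^{-1/2}$, and $\det U$ is a positive multiple of $1-H^{1/2}$. Hence $\det U\det V<0$.

Both matrices $Q$ in the statement satisfy $\det(I-Q)=\det U\det V$. For the second, $I-Q=UV^\top$. For the first, telescoping gives $I-Q=\sum_su_s\tilde v_s^\top$, where $\tilde v_s-v_s$ lies in the span of $v_1,\dots,v_{s-1}$.

Thus $\det(\lambda I-Q)$ is negative at $\lambda=1$ and positive for large $\lambda$. ■

*Proof of Theorem 3:* Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). In the constructions below, agents that are not mentioned have no constraint, and unused coordinates are omitted.

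*Step 1: cycles.* Consider the bipartite graph that joins agent $k$ to the variables in $\mathcal S_k$. Take a cycle with distinct agents $k_1,\dots,k_p$ and distinct variables $i_1,\dots,i_p$, where $k_s$ holds $i_s$ and $i_{s+1}$. For any limit metrics $g^s$ of the agents $k_s$, we claim that

$$\prod_{s=1}^pg_{i_s}^s/g_{i_{s+1}}^s=1. \tag{18}$$

Otherwise apply Lemma 6 with $h_s=g_{i_s}^s/g_{i_{s+1}}^s$. Form $y\in\mathbb R^p$ from one coordinate of each $x_{i_s}$, and give agent $k_s$ the equation $v_s^\top y=0$. Its limit step is $I-u_sv_s^\top$, where $u_s$ is a positive multiple of $\Pi\Gamma^{-1}v_s$, and hence of $e_s-ah_se_{s+1}$. Lemmas 6 and 4 contradict (iii).

*Step 2: all limit metrics of an agent are proportional.* Suppose agent $k$ has limit metrics $g$ and $g'$ that are not proportional. Then, for some $j\in\mathcal S_k\setminus\{k\}$,

$$\theta:=g_k/g_j\ne g_k'/g_j'=:\theta'.$$

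Since $m\ge3$ and the dependency graph is connected, some agent $l\notin\{k,j\}$ holds a variable $x_h$ in common with an agent $k'\in\{k,j\}$.

Choose five distinct scalar coordinates: $y_1$ in $x_k$; $\xi_1$, $\xi_2$ and $y_2$ in $x_j$; and $y_3$ in $x_h$. Four coordinates per variable suffice, even if $h=j$. Let $v_1,v_2\in\mathbb R^2$ be given by Lemma 6 for $h_1=1+\theta$ and $h_2=1/(1+\theta')$. With parameters $\sigma$ and $\tau$, assign these equations:

- agent $k$ has $y_1=\xi_1$ and $y_2=\tau v_1^\top\xi$;
- agent $j$ has $y_2=0$;
- agent $k'$ has, in addition, $y_3=\sigma v_2^\top\xi$;
- agent $l$ has $y_3=0$.

A small $\tau$ is negligible in short products but imposes $v_1^\top\xi=0$ in long ones. A similar separation of time scales is used for products of projections in [17].

Let $G$ have diagonal entries $\theta$ at $y_1$, one at $\xi_1,\xi_2,y_2$, and $\mu$ at $y_3$. Here $\mu=g_h/g_j$ if $k'=k$. If $k'=j$, let $\mu$ be the same ratio for some limit metric of agent $j$. Define $G'$ and $\mu'$ in the same way from $g'$. Both matrices satisfy the hypothesis of Lemma 5 for agents $k$, $j$ and $l$.

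Consider the plane

$$E=\{y_1=\xi_1,\ y_2=0,\ y_3=\sigma v_2^\top\xi\},$$

with coordinates $\xi$. Let $R$ be the $G$-orthogonal projection onto $E\cap\{v_1^\top\xi=0\}$. Let $R'$ be the $G'$-orthogonal projection onto $E\cap\{v_2^\top\xi=0\}$. Neither depends on $\tau$. On $E$ they are orthogonal projections for the respective metrics

$$\mathrm{diag}(1+\theta,1)+\mu\sigma^2v_2v_2^\top\qquad\text{and}\qquad\mathrm{diag}(1+\theta',1)+\mu'\sigma^2v_2v_2^\top.$$

At $\sigma=0$, the restriction of $R'R$ to $E$ is a product of the kind in Lemma 6. We can therefore fix a small $\sigma\ne0$ for which $R'R$ has spectral radius greater than one.

For $\tau=0$, agents $k$, $j$ and $l$ have common solution space $E\cap\{v_2^\top\xi=0\}$. By Lemma 5, there is a finite product $Q_0$ of limit steps so close to $R'$ that $Q_0R$ has spectral radius greater than one.

Let $Q_\tau$ be the same product formed with parameter $\tau$. The equations of agent $k$ are linearly independent for every $\tau$, so $Q_\tau$ is continuous in $\tau$. Fix $\tau\ne0$ so small that $Q_\tau R$ still has spectral radius greater than one.

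For this $\tau$, agents $k$ and $j$ have common solution space $E\cap\{v_1^\top\xi=0\}$. Lemma 5 gives $R\in\mathcal Q$, and hence $Q_\tau R\in\mathcal Q$. Lemma 4 contradicts (iii).

*Step 3: construction of $c$.* Choose one limit metric $g^k$ for each agent. Along a spanning tree of the bipartite graph, choose $c_i,b_k>0$ such that $g_i^k=c_i/b_k$. By (18), this relation also holds on every other edge.

By Step 2, every limit metric of agent $k$ is proportional to $(c_i)_{i\in\mathcal S_k}$. Each difference in (7) is thus a bounded sequence whose only accumulation point is zero. Hence $\epsilon_t(c)\to0$. ■

*Remark 1:* Let $W_i^t\equiv\mathbf 1w_i^\top$ with unit gains. Each agent then has a single limit metric. If the weights are not balanced, the argument of Step 3 shows that (18) fails on some cycle. When all agents project at every round, the iteration from a consensus point on the problem of Step 1 is $I-\sum_su_sv_s^\top$. It is unstable by Lemma 6.

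*Remark 2:* An interior solution does not prevent the divergence in Theorem 3. Replace each subspace $\mathcal F_k$ by its sum with a cube centered at the origin. The new sets are polyhedra with the origin in their interiors, and each projection changes by a uniformly bounded amount. The proof of Lemma 4 applies with the error bound $1$ replaced by a larger constant.

## VI. Divergence Examples

*Proof of Theorem 4:* The matrices have rank one, so $\pi_{ii}^t=(1+\delta_t)/2$ and $\pi_{ik}^t=(1-\delta_t)/2$ for $k\ne i$. Hence Assumption 2 holds with $\eta=1/4$, and $\epsilon_t(\mathbf 1)=\delta_t$.

Let $x_1=u\in\mathbb R$ and $x_2=(v,\zeta)\in\mathbb R\times\mathbb R^d$. For a convex function $f\ge0$ with $f(0)=0$, put

$$\mathcal F_1=\{u-v\ge f(\zeta)\},\qquad\mathcal F_2=\{v-u\ge f(\zeta)\}.$$

The origin is a solution. Suppose both agents hold $(u^t,u^t,\zeta^t)$. Their projections are $(u^t\pm\sigma_t,u^t\mp\sigma_t,\zeta^{t+1})$, where $\zeta^{t+1}$ minimizes $\frac12f(\zeta)^2+\|\zeta-\zeta^t\|^2$. Thus

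$$\sigma_t=\tfrac12f(\zeta^{t+1}),\qquad\zeta^t-\zeta^{t+1}\in\sigma_t\,\partial f(\zeta^{t+1}).$$

After averaging, both agents hold $(u^{t+1},u^{t+1},\zeta^{t+1})$ with

$$u^{t+1}=u^t+\delta_t\sigma_t. \tag{19}$$

We start from such a state with $u^0=0$.

(a) Let $f(\zeta)^2=\sum_{j=1}^d2^{-j}\zeta_j^2$ and $\zeta^0\ge0$. For $t<2^j$,

$$\zeta_j^{t+1}=(1+2^{-j-1})^{-t-1}\zeta_j^0\ge\zeta_j^0/2,$$

and so $\sigma_t\ge2^{-j/2}\zeta_j^0/4$. Put $\Delta_j=2^{j/2}\delta_{2^j}$. By (19), the rounds $2^{j-1}\le t<2^j$ increase $u$ by at least $\Delta_j\zeta_j^0/8$.

Take $\zeta^0$ to be the unit vector proportional to $(\Delta_j)_{j\le d}$. Then $\|\mathbf x^0\|=\sqrt2$, while

$$u^{2^d}\ge\tfrac18\Big(\sum_{j\le d}\Delta_j^2\Big)^{1/2}.$$

By Cauchy's condensation test, the right side tends to infinity with $d$. Hence (8) fails at $\mathbf y=0$ for any given $M$.

(b) Choose integers $t_1<t_2<\cdots$ with $\sqrt{t_j}\,\delta_{t_j}\ge4^j$, and put $\mu_j=t_j^{-1/2}$. Let $d=1$ and $\zeta^0=1$. Let $f$ be continuous and zero on $(-\infty,0]$, with slope $\mu_j$ on $(2^{-j},2^{1-j})$ and slope $\mu_1$ on $(1,\infty)$. Then $f$ is convex and $\zeta^t$ is nonincreasing.

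Fix $j$. If $\zeta^{t_j}\ge\frac32 2^{-j}$, then $\sigma_t\ge\mu_j2^{-j}/4$ for all $t<t_j$. Otherwise, consider the rounds $t<t_j$ with $\zeta^{t+1}<2^{1-j}$. Together they decrease $\zeta$ by at least $2^{-j}/2$, and each decreases it by at most $\mu_j\sigma_t$. In both cases,

$$\sum_{t<t_j}\sigma_t\ge2^{-j}\sqrt{t_j}/4.$$

Since $\delta_t$ is nonincreasing, (19) gives $u^{t_j}\ge2^j/4$. The iterates are unbounded. ■

## VII. Conclusion and Future Works

Under Assumption 2, for at least three agents with connected couplings, asymptotic balance is exactly the condition under which the algorithm solves all regular problems for all schedules. It also gives an exponential rate per sweep. Square-summable imbalance suffices for all feasible convex problems. On repeatedly jointly strongly connected directed graphs, push-sum weights with local gains remove the imbalance entirely.

Two questions remain. For a single nonregular problem, Theorems 1 and 4 do not decide convergence when the imbalance is $O(t^{-1/2})$ but not square-summable. Also, the constants in Theorem 2 come from an induction over the constraints, and we have not determined their best dependence on the network.

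## Appendix: Verification of Assumption 2(c)

Every sequence of row-stochastic matrices has an absolute probability sequence [18]. Write $\Phi^{t,s}=W_i^{t-1}\cdots W_i^s$, so that $(\pi_i^s)^\top=(\pi_i^t)^\top\Phi^{t,s}$. It suffices to find, for each $s$, a time $t$ at which all entries of $\Phi^{t,s}$ exceed a fixed positive constant, and then to reduce $\eta$. Since the diagonals are positive, the support of each column of $\Phi^{t,s}$ is nondecreasing in $t$.

If the graphs are repeatedly jointly strongly connected, the support grows every $T$ rounds until it is full. After $|\mathcal H_i|T$ rounds all entries are at least $\eta^{|\mathcal H_i|T}$. The same argument for products of the $A_i^t$ bounds the numbers $\omega_{ik}^t$ of Section IV-C from below. They are bounded above by their sum $|\mathcal H_i|$.

If the links are bidirectional, we follow Lorenz [19]. In a round in which the support does not grow, no link joins it to its complement, so the smallest positive entry does not decrease. In any other round that entry is multiplied by at least $\eta$. By Assumption 2(b), the support eventually becomes full, and all entries are then at least $\eta^{|\mathcal H_i|-1}$.
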